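# How far random pruning can outperform weight decay in linear networks with significant label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue, Whitecross and Mirzasoleiman observed that, under label noise, random pruning can generalize better than tuned weight decay. Their theory does not show this effect. It treats a three-layer linear network with a masked, ridge-trained middle layer, in a limit where the mask only rescales the penalty. We bound the effect in the same architecture at finite size, for every first layer and every linear target. We assume Gaussian inputs, noise at least as strong as the signal, and a last layer whose weights are spread out.

Let $R$ and $r$ be the tuned risks of the dense and pruned networks, and let $k\ge1$ be the expected number of surviving connections per feature. Up to absolute constants, $r\ge R^2$. If the input dimension is at most the sample size, then $r\ge R^{3/2}$. Once $k$ exceeds both $R^{-1/4}$ and a multiple of the logarithm of the sample size, pruning gains at most a constant factor. Explicit first layers show that none of the exponents $2$, $3/2$ and $1/4$ can be improved.

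## 1 Introduction

Label noise can reverse the usual benefit of model size. Xue, Whitecross and Mirzasoleiman [1] demonstrated this for both width and density. They also compared lowering the density with raising the weight decay, and their two comparisons point in different directions. For a linear network with Gaussian weights and an infinitely wide middle layer, density $\alpha$ is equivalent to dividing the ridge parameter by $\alpha$ [1, Theorem 2]. For a ResNet trained on noisy labels, random pruning reached a lower loss than any weight decay they tried [1, Appendix B].

This raises a quantitative question. A random mask knows nothing about the features or the labels. How much better than tuned weight decay can it be, if the features are not Gaussian and the network is finite?

We study this question in the linear network of [1], with Gaussian inputs, unit signal, noise variance $\sigma^2\ge1$ and a spread-out last layer. Let $n$ be the sample size, $d$ the input dimension, and $N=n/\sigma^2\ge64$. The **fan-out** $k$ is the expected number of connections that a feature keeps. Our contributions are as follows.

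- We bound the tuned pruned risk $r$ from below in terms of the tuned dense risk $R$, for every first layer, width and target (Theorem 1). For $k\ge1$, the bound gives the following values up to absolute constants.

| | $d\le n\sigma^2$ | any $d$ |
|---|---|---|
| $k<32\log N$ | $R^{3/2}$ | $R^2$ |
| $k\ge32\log N$ | $\min\{R,\,k^2R^{3/2}\}$ | $\min\{R,\,k^4R^2\}$ |

- We construct first layers that attain the bound, including every entry of the table and the crossover between its columns (Theorem 3). The construction needs $N$ large, $d\ge N$, $\alpha\le1/2$, a risk level of at least $N^{-1/2}$, and $k$ outside a constant-factor window around $\log N$.
- We show that the polynomial advantage disappears when $k\ge1$ and the risk is averaged over an isotropic target. We also prove the left column for arbitrary frozen nonlinear features, when risk is measured at the training inputs (Proposition 4).

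## 2 Related Work

**Density under label noise.** The model and the question come from [1]. Jin et al. [6] study pruning under label noise empirically. Neither paper bounds the advantage of pruning over tuned weight decay at finite size.

**Model size under optimal regularization.** Nakkiran et al. [8] prove that tuned ridge regression improves with model size in an isotropic model. Simon et al. [12] and Ruben et al. [11] obtain this for general spectra, using risk formulas based on Gaussian universality. Patil and LeJeune [10] relate asymptotically free sketches to ridge regression. Kim [7] shows that, for non-Gaussian features and a fixed penalty, the leading finite-width correction can have either sign. Deleting neurons at random is a special case of our model. For arbitrary features, our results show that monotonicity under such deletion can fail by a polynomial factor, and they give the inequality that replaces it.

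**Random sampling of features.** Analyses of column subsampling, such as [13], mainly bound how much it can lose. Niu et al. [9] show that inverting a subsampled Gram matrix effectively reweights its terms according to their leverage, provided that enough terms are sampled. Our construction uses an extreme form of this inversion bias. Our lower bound needs no condition on leverage.

**Instance-wise risk comparisons.** Dhillon et al. [4], Zou et al. [16] and Wu et al. [15] compare ridge regression, problem by problem, with principal components regression, SGD and gradient descent. Our Lemma 5 is a Gaussian, in-expectation form of the ridge bounds of [2, 14, 16]. We prove it for completeness and claim no novelty for it. The use of many weak directions to force regularization comes from benign overfitting [2], and appears in a separation in [15].

## 3 Random Pruning Can Beat Weight Decay, but Only by a Power

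**Setting.** We observe $n$ independent examples
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=\theta^\top x_i+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2),$$
where $\theta$ is a fixed unit vector and the noise is independent of the inputs. As in [1], the network is
$$f(x)=\mu^\top(V\odot M)Wx .$$
The first layer $W\in\mathbb R^{p\times d}$ is arbitrary and fixed. The last layer $\mu\in\mathbb R^q$ is a fixed unit vector. The mask $M\in\{0,1\}^{q\times p}$ has independent Bernoulli$(\alpha)$ entries, with $0<\alpha\le1$. The matrix $V$ minimizes $\sum_i(f(x_i)-y_i)^2+\lambda\|V\|_F^2$.

Let $\mathrm{Risk}_\alpha(\lambda)=\mathbb E(f(x)-\theta^\top x)^2$, averaged over the sample, the mask and a fresh input. Define
$$r=\inf_{\lambda>0}\mathrm{Risk}_\alpha(\lambda),\qquad R=\inf_{\lambda>0}\mathrm{Risk}_1(\lambda).$$
Each network is thus tuned with full knowledge of the problem, before the mask and the sample are drawn. Both risks are at most $1$, the risk of predicting zero.

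**Assumption A.** We have $\sigma\ge1$, $N:=n/\sigma^2\ge64$ and $q^2\sum_i\mu_i^6\le16$.

The last condition holds if all $|\mu_i|$ are equal. For the normalized Gaussian last layer of [1], its left side tends to $15$ in probability as $q\to\infty$.

We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants. Logarithms are natural. Set
$$k=\alpha q,\qquad \Delta=\sqrt{\frac{d}{n\sigma^2}},\qquad \eta=\begin{cases}1,&k<32\log N,\\ 1/k,&k\ge32\log N,\end{cases}$$
and
$$\Gamma(\rho)=\Big(1+\frac1k\Big)\rho+(\eta^2\rho)^{2/3}+\eta^2\min\{\Delta\rho,\sqrt\rho\}.$$

### 3.1 Smaller Density Can Help Only So Much

**Theorem 1.** *Under Assumption A, for every $d,p,W,\theta$ and $\alpha$,*
$$R\lesssim\Gamma(r).$$

The proof is in Appendix A.3. It starts from the dense network whose effective penalty matches that of the pruned one, and divides this penalty by a factor $t$. The dense squared bias is then $O(r+\eta^2\sqrt r/t)$, and the dense variance is $O((1+1/k+t^2)r)$. Balancing them gives the middle term of $\Gamma$. The last term appears because, in high dimension, even $\lambda\to0$ allows only a limited $t$.

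**Corollary 2.** *Under Assumption A, let $k\ge1$. Then*
$$r\gtrsim\min\{R,R^2/\eta^4\},\qquad\text{and}\qquad r\gtrsim\min\{R,R^{3/2}/\eta^2\}\quad\text{if }d\le n\sigma^2 .$$
*In particular, $r\gtrsim R$ whenever $k\ge\max\{32\log N,\,R^{-1/4}\}$.*

The first bound follows from $(\eta^2r)^{2/3}=r^{1/3}(\eta^2\sqrt r)^{2/3}\le r+\eta^2\sqrt r$. The second follows from $\Delta\le1$.

### 3.2 Structured Features Attain the Bound

**Theorem 3.** *There is an absolute constant $N_0$ with the following property. Suppose that Assumption A holds, $d\ge N\ge N_0$, $\alpha\le1/2$, and either $k\le\frac16\log N$ or $k\ge32\log N$. Then for every unit $\theta$ and every $\rho\in[N^{-1/2},1]$, there are a width $p$ and a first layer $W$ such that*
$$r\lesssim\rho\qquad\text{and}\qquad R\gtrsim\min\{1,\Gamma(\rho)\}.$$

The proof is in Appendix A.4. The condition $d\ge N$ says that the noise parameter $\sigma_0^2=\sigma^2d/n$ of [1] is at least one.

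The construction gives the network two ways to represent the target, with errors of opposite sign. One uses a feature that is repeated many times, so pruning barely affects it. The other uses a chain of features that are useful only together. Pruning weakens the chain as it would weaken conductors in series. The two errors cancel at the pruned strength of the chain, but not at its full strength. The dense network could repair the mismatch with a smaller penalty, but many weak, irrelevant features make this costly or impossible.

**Pruning vs. weight decay.** Take $\sigma=1$, $q=1$ and $\alpha=1/2$, so that pruning deletes each first-layer neuron with probability one half. For $d=n$ large, Theorem 3 gives a problem with $r\lesssim n^{-1/2}$ on which every weight decay leaves the dense network with risk $\gtrsim n^{-1/3}$. For $d\ge n^{3/2}$, the dense risk can be made $\gtrsim n^{-1/4}$. By Theorem 1, neither gap can be widened.

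For $k\ge32\log N$, the theorem gives $R/r\gtrsim(k^4R)^{-1/2}$. Theorem 1 shows that $k^4R\to0$ in these examples when $k^4\rho\to0$. The threshold $R^{-1/4}$ in Corollary 2 therefore has the right order.

## 4 A Closer Look at Where the Advantage Comes From

The analysis in [1] averages over an isotropic target. This alone removes the last two terms of $\Gamma$. On the other hand, the bound by the first two terms does not depend on linear features or Gaussian inputs when risk is measured in sample.

**Proposition 4.**

*(a) Under Assumption A, suppose that both risks are averaged over $\theta$ uniform on the unit sphere before $\lambda$ is tuned. Then $R\lesssim(1+1/k)r$.*

*(b) Fix arbitrary inputs $x_1,\dots,x_n$, and replace $Wx$ by any fixed feature map $\phi(x)\in\mathbb R^p$. Let $y_i=f^*(x_i)+\xi_i$ with $\frac1n\sum_if^*(x_i)^2=1$, and define risk as $\frac1n\sum_i\mathbb E(f(x_i)-f^*(x_i))^2$. If $N\ge64$ and $q^2\sum_i\mu_i^6\le16$, then*
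$$R\lesssim(1+1/k)r+(\eta^2r)^{2/3}.$$

The proof is in Appendix A.5.

## 5 Discussion and Future Work

In this model, the worst-case advantage of a random mask is governed by the fan-out $\alpha q$. At constant fan-out and under significant noise, the mask can square the tuned risk, and up to a constant it can do no more.

Our examples are worst cases. We give no bound on their width or weights, and we do not claim that they explain the ResNet experiment of [1]. Tightness remains open outside the ranges in Theorem 3. It would also be useful to allow a penalty that depends on the realized mask, and to train the first layer.

## A Theoretical Results

### A.1 Notation and Basic Facts

**The mask as a reweighting.** Let $w_j^\top$ be the rows of $W$. Define
$$s_j=\frac1\alpha\sum_i\mu_i^2M_{ij},\qquad K_s=\sum_js_jw_jw_j^\top,\qquad K=W^\top W .$$
Training $V$ is ridge regression with the kernel $\alpha x^\top K_sx'$. Let $X$ be the $n\times d$ data matrix. For positive semidefinite (PSD) $B$, put
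$$\mathcal E(B)=\mathbb E\|BX^\top(I+XBX^\top)^{-1}y-\theta\|^2 .$$
Then $\mathrm{Risk}_\alpha(\lambda)=\mathbb E_s\,\mathcal E(\alpha K_s/\lambda)$ and $\mathrm{Risk}_1(\lambda)=\mathcal E(K/\lambda)$.

The $s_j$ are i.i.d., lie in $[0,1/\alpha]$ and have mean $1$. Their variance is $v=\frac{1-\alpha}\alpha\sum_i\mu_i^4$. Cauchy–Schwarz gives $1/q\le\sum_i\mu_i^4\le4/q$. Hence
$$\frac{1-\alpha}k\le v\le\frac4k,\qquad \mathbb E(s_j-1)^3\le\frac{16}{k^2},\qquad \pi:=\mathbb P(s_j<\tfrac12)\le e^{-k/32}.\tag{1}$$
For the last bound, $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb Ee^{-us_j}\le e^{-u+2u^2/k}$. Now apply Markov's inequality with $u=k/8$.

**A coupling.** Draw i.i.d. variables $s'_j$ from the law of $s_j$ given $s_j\ge1/2$. Independently, *flag* each index with probability $\pi$. Put $s_j=s'_j$ at unflagged indices. At flagged indices, draw $s_j$ from its law given $s_j<1/2$. Then $s$ has the correct law and $s\le s'$. The mean $\bar s=\mathbb Es'_j$ lies in $[1,1/(1-\pi)]$.

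**Spectral quantities.** For PSD $A$, let $Q(A)=(I+A)^{-1}$ and
$$b(A)=\|Q(A)\theta\|^2,\qquad D(A)=\|I-Q(A)\|_F^2,\qquad F(A)=\operatorname{tr}(I-Q(A)),$$
$$L(A)=b(A)+D(A)/N .$$
Both $D$ and $F$ increase in the PSD order, and $D\le F\le\sqrt{dD}$. For $t\ge1$,
$$b(tA)\le b(A)\le t^2b(tA).\tag{2}$$
With $x=\|(I-Q(A))\theta\|\le\sqrt{D(A)}$, we also have
$$L(A)\ge(1-x)^2+x^2/N\ge1/(N+1).\tag{3}$$

### A.2 Reducing the Test Risk to Spectral Quantities

**Lemma 5** (cf. [2, 14, 16]). *Let $B$ be PSD, and let $\tau>0$ satisfy $7n\le\tau+F(\tau B)\le9n$. Then $\mathcal E(B)\gtrsim L(\tau B)$. If also $D(\tau B)\le n/16$, then $\mathcal E(B)\lesssim L(\tau B)$.*

*Proof.* Rotate so that $A=\tau B=\operatorname{diag}(a_1\ge a_2\ge\cdots)$. Pad $A$ and $\theta$ with zeros so that $d\ge n$. Let $z_i$ be the columns of $X$, and set
$$G=\tau I+\sum_ja_jz_jz_j^\top,\qquad G_i=G-a_iz_iz_i^\top,\qquad \zeta_i=z_i^\top G_i^{-1}z_i .$$
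The estimator has coordinates $a_iz_i^\top G^{-1}y$, and $G^{-1}z_i=G_i^{-1}z_i/(1+a_i\zeta_i)$. The symmetries $z_i\mapsto-z_i$ remove all cross terms in $\theta$. Thus
$$\mathcal E(B)=\sum_i\theta_i^2\beta_i+\sigma^2\sum_i\mathbb E\nu_i,$$
where
$$\nu_i=a_i^2\|G^{-1}z_i\|^2,\qquad \beta_i=\mathbb E\frac{1+Y_i}{(1+a_i\zeta_i)^2},\qquad Y_i=\sum_{j\ne i}a_j^2(z_j^\top G_i^{-1}z_i)^2 .$$

*Step 1: $\zeta_i$ is not small.* Let $n'=\lfloor n/2\rfloor$ and $\bar a=\max\{1,a_{n'}\}$. For $j>n'$ we have $a_j\le2\bar a\,a_j/(1+a_j)$. Therefore $\tau+\sum_{j>n'}a_j\le18\bar an$.

Let $u$ be the projection of $z_i$ onto the orthogonal complement of $\{z_j:j\le n',\,j\ne i\}$. By Cauchy–Schwarz,
$$\frac1{\zeta_i}\le\frac{u^\top G_iu}{\|u\|^4}=\frac{\tau+\sum_{j>n',\,j\ne i}a_jg_j^2}{\|u\|^2},$$
where the $g_j=z_j^\top u/\|u\|$ are standard normal and independent of $u$. The denominator is chi-squared with at least $n/2\ge32$ degrees of freedom, so its reciprocal has $L^8$ norm at most $4/n$. Minkowski's inequality now gives
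$$\|1/\zeta_i\|_{L^8}\lesssim\bar a.\tag{4}$$

*Step 2: the variance from below.* Cauchy–Schwarz gives
$$\nu_i\ge\frac1{\|z_i\|^2}\Big(\frac{a_i\zeta_i}{1+a_i\zeta_i}\Big)^2 .$$
By (4) and Markov's inequality, with probability at least $1/2$ we have both $\zeta_i\gtrsim1/\bar a$ and $\|z_i\|^2\le4n$. So $\mathbb E\nu_i\gtrsim\min\{1,a_i/\bar a\}^2/n$.

If $\bar a=1$, summing gives $\sum_i\mathbb E\nu_i\gtrsim D(A)/n$. If $\bar a>1$, the first $n'$ terms give the same bound, because $D(A)\le9n$.

When $D(A)>n/16$, we have $b(A)\le1\le\sigma^2\le16D(A)/N$, and the lemma follows. Assume from now on that $D(A)\le n/16$. At most $n/4$ of the $a_i$ then exceed $1$, so $\bar a=1$.

*Step 3: the smallest eigenvalue.* Let $G'$ be $G$ with at most two rank-one terms removed. We claim that
$$\mathbb E\|G'^{-1}\|^8\lesssim n^{-8}.\tag{5}$$
This is clear if $\tau\ge n$. Otherwise $F(A)>6n$, so we can choose $0\le c_j\le\min\{a_j,1\}$ on the remaining indices with $\sum_jc_j=2n$. The vector $c$ is a convex combination of zero-one vectors with $2n$ ones. The function $c\mapsto\lambda_{\min}(\sum_jc_jz_jz_j^\top)^{-8}$ is convex. Hence the left side of (5) is at most $\mathbb E\|Z^\dagger\|^{16}$, where $Z$ is an $n\times2n$ standard Gaussian matrix. By [5, Proposition 10.4],
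$$\mathbb P\big(\|Z^\dagger\|\ge t\,e\sqrt{2n}/(n+1)\big)\le t^{-n}\qquad(t\ge1).$$
Since $n\ge64$, this proves (5).

It follows that $\mathbb E\zeta_i=\mathbb E\operatorname{tr}G_i^{-1}\lesssim1$. Jensen's inequality gives $\beta_i\gtrsim(1+a_i)^{-2}$, which completes the lower bound.

*Step 4: the upper bound.* We have
$$\nu_j\le\|G_j^{-1}\|^2\|z_j\|^2\min\{a_j,1\}^2\max\{1,1/\zeta_j\}^2 .$$
The first two factors are independent. By (4), (5) and Hölder's inequality, $\|\nu_j\|_{L^2}\lesssim\min\{a_j,1\}^2/n$. Thus $\sum_j\mathbb E\nu_j\lesssim D(A)/n$.

The same $L^2$ bound holds for $a_j^2\|G_i^{-1}z_j\|^2$ when $j\ne i$, since deleting term $i$ only increases $\zeta_j$. So $U_i=\sum_{j\ne i}a_j^2\|G_i^{-1}z_j\|^2$ satisfies $\|U_i\|_{L^2}\lesssim1$. Given the other columns, $Y_i$ is a PSD quadratic form in $z_i$ with trace $U_i$. Hence $\mathbb EY_i^2\le3\mathbb EU_i^2\lesssim1$. Finally,
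$$\beta_i\le(1+a_i)^{-2}\,\mathbb E\big[(1+Y_i)\max\{1,1/\zeta_i\}^2\big]\lesssim(1+a_i)^{-2}.\qquad\square$$

Multiplying $W$ by a positive scalar changes neither $r$ nor $R$. The next lemma shows that one choice of scale serves all masks at once.

**Lemma 6.** *Fix $\lambda$, and let $\rho=\mathrm{Risk}_\alpha(\lambda)$. After multiplying $W$ by a positive scalar that does not depend on $\theta$,*
$$\mathbb EL(K_s)\lesssim\rho\qquad\text{and}\qquad\mathbb EF(K_s)\le8n .$$

*Proof.* By continuity, there is $\tau>0$ with $\tau+\mathbb EF(\tau\alpha K_s/\lambda)=8n$. Rescale $W$ so that $\tau\alpha K_s/\lambda$ becomes $K_s$. Then $\rho=\mathbb E\mathcal E(K_s/\tau)$.

Write $F=F(K_s)$ and $Q=Q(K_s)$. Let $F_j,Q_j$ be their values with $s_j$ set to zero, and let $\kappa_j=w_j^\top Q_jw_j$. By the Sherman–Morrison formula,
$$0\le F-F_j=\frac{s_jw_j^\top Q_j^2w_j}{1+s_j\kappa_j}\le\frac{s_j\kappa_j}{1+s_j\kappa_j}=s_jw_j^\top Qw_j\le1 .$$
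The numbers $s_jw_j^\top Qw_j$ sum to $F$. The Efron–Stein inequality [3, Theorem 3.1] therefore gives
$$\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2\le\mathbb EF\le8n .$$

Let $\Omega=\{|F-\mathbb EF|>n\}$. Then $\mathbb P(\Omega)\le8/n\le1/8$, and
$$\mathbb E[F;\Omega]\le8n\,\mathbb P(\Omega)+\operatorname{Var}(F)/n\le72 .$$
Since $b\le1$, $D\le F$ and $N\le n$, we get $\mathbb E[L(K_s);\Omega]\le80/N$. By (3), this is $\lesssim\mathbb E[L(K_s);\Omega^c]$. Lemma 5 applies on $\Omega^c$ and gives $\mathbb E[L(K_s);\Omega^c]\lesssim\rho$. $\square$

### A.3 Proof of Theorem 1

Let $\varepsilon=\mathbb EL(K_s)$ and $m=\lceil4(1+v)\rceil\lesssim1+1/k$. We first control the dense variance by covering the dense network with $m$ pruned ones.

**Lemma 7.** *For every $t>0$,*
$$D(tK)\le(4m+16t^2)N\varepsilon,\qquad F(tK)\le4mN\varepsilon+4t\,\mathbb EF(K_s).$$

*Proof.* Let $\varphi$ be the quantile function of $s_j$, and let the $U_j$ be independent and uniform on $[0,1)$. For $l=1,\dots,m$, put $s_j^{(l)}=\varphi((U_j+l/m)\bmod1)$. Each vector $s^{(l)}$ has the law of $s$.

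For fixed $j$, the $m$ arguments visit each interval $[i/m,(i+1)/m)$ once. By monotonicity and Cauchy–Schwarz,
$$\frac1m\sum_ls_j^{(l)}\ge\int_0^{1-1/m}\varphi\ge1-\sqrt{\frac{1+v}m}\ge\frac12 .$$
Thus $K\preceq\frac2m\sum_lK_{s^{(l)}}$.

Split $K_{s^{(l)}}=H_l+T_l$ spectrally, with the eigenvalues above $1$ in $H_l$. Then
$$\operatorname{rank}H_l\le4D(K_{s^{(l)}}),\qquad \|T_l\|_F^2\le4D(K_{s^{(l)}}),\qquad \operatorname{tr}T_l\le2F(K_{s^{(l)}}).$$
For PSD $H$ and $T$, Weyl's inequality gives
$$D(H+T)\le\operatorname{rank}H+\|T\|_F^2,\qquad F(H+T)\le\operatorname{rank}H+\operatorname{tr}T .$$
Apply this with $H=\frac{2t}m\sum_lH_l$ and $T=\frac{2t}m\sum_lT_l$, using $\|T\|_F^2\le\frac{4t^2}m\sum_l\|T_l\|_F^2$. Taking expectations and using $\mathbb ED(K_s)\le N\varepsilon$ finishes the proof. $\square$

**Lemma 8.** *For every $t\ge1/8$, we have $b(tK)\lesssim\varepsilon+\eta^2\sqrt\varepsilon/t$.*

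*Proof.* We use the bound $\|Q(tK)W^\top\|\le1/(2\sqrt t)$, which follows from the singular value decomposition of $W$.

*The case $\eta=1$.* Let $u=Q(K_s)\theta$ and $c_j=w_j^\top u$. Then
$$\theta=u+\sum_js_jc_jw_j,\qquad \sum_js_jc_j^2=u^\top K_su\le\theta^\top u\le\|u\|.\tag{6}$$
Taking expectations gives $\theta=\mathbb Eu+W^\top\gamma$, where $\gamma_j=\mathbb E[s_jc_j]$. By Cauchy–Schwarz,
$$\|\gamma\|^2\le\sum_j\mathbb E[s_j]\,\mathbb E[s_jc_j^2]\le\mathbb E\|u\|\le\sqrt\varepsilon .$$
Also $\|\mathbb Eu\|^2\le\varepsilon$. Applying $Q(tK)$ proves the claim.

*The case $\eta=1/k$: removing small weights.* Here $\pi\le1/N\le1/64$ by (1). Use the coupling of A.1. Write $Q=Q(K_s)$, $Q'=Q(K_{s'})$ and
$$Z=Q'^{1/2}(K_{s'}-K_s)Q'^{1/2}.$$
Then $0\preceq Z\prec I$, and
$$0\preceq Q-Q'=Q'^{1/2}Z(I-Z)^{-1}Q'^{1/2}\preceq I .$$
If $z$ is the $i$th eigenvalue of $Z$, the $i$th eigenvalue of $Q-Q'$ is therefore at most $\min\{1,z/(1-z)\}\le2z$. Hence $\|Q-Q'\|_F\le2\|Z\|_F$.

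Let $\psi_j=\sqrt{s'_j}\,Q'^{1/2}w_j$. Then $\sum_j\psi_j\psi_j^\top=I-Q'$ and $Z\preceq\sum_{j\text{ flagged}}\psi_j\psi_j^\top$. The flags are independent of $s'$, so
$$\mathbb E[\|Z\|_F^2\mid s']\le\pi\sum_{i,j}(\psi_i^\top\psi_j)^2=\pi D(K_{s'}).$$
It follows that
$$\mathbb E\|Q-Q'\|_F^2\le4\pi\,\mathbb ED(K_{s'})\le8\pi\big(\mathbb ED(K_s)+\mathbb E\|Q-Q'\|_F^2\big).$$
Rearranging gives $\mathbb E\|Q-Q'\|_F^2\le16\pi N\varepsilon\le16\varepsilon$. Consequently $\mathbb E\|Q'\theta\|^2\le25\varepsilon$.

*The case $\eta=1/k$: cancellation of the first-order term.* Redefine $u=Q'\theta$ and $c_j=w_j^\top u$. Then (6) holds with $s'$ in place of $s$, and so
$$\theta=(I+\bar sK)\,\mathbb Eu+W^\top\gamma,\qquad \gamma_j=\mathbb E[(s'_j-\bar s)c_j].\tag{7}$$
By Sherman–Morrison, $c_j=c_j^0/(1+s'_j\kappa_j)$, where $c_j^0$ and $\kappa_j\ge0$ do not depend on $s'_j$. Let $\mathbb E_j$ average over $s'_j$ alone, and let $v'=\operatorname{Var}s'_j\le v/(1-\pi)\le8/k$. Using $s'_j\ge1/2$ and then Jensen's inequality,
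$$\Big|\mathbb E_j\frac{s'_j-\bar s}{1+s'_j\kappa_j}\Big|=\mathbb E_j\frac{(s'_j-\bar s)^2\kappa_j}{(1+s'_j\kappa_j)(1+\bar s\kappa_j)}\le\frac{2v'}{1+\bar s\kappa_j}\le2v'\,\mathbb E_j\frac1{1+s'_j\kappa_j}.$$
Thus $|\gamma_j|\le2v'\,\mathbb E|c_j|$, and
$$\|\gamma\|^2\le8v'^2\,\mathbb E\sum_js'_jc_j^2\le8v'^2\,\mathbb E\|u\|\lesssim\sqrt\varepsilon/k^2 .$$
Apply $Q(tK)$ to (7), and use $\|Q(tK)(I+\bar sK)\|\le\max\{1,\bar s/t\}\le16$. $\square$

*Proof of Theorem 1.* Fix $\lambda$ and rescale as in Lemma 6. The function $\Gamma$ is continuous and increasing, and $\Gamma(C\rho)\le C\Gamma(\rho)$ for $C\ge1$. It therefore suffices to prove $R\lesssim\Gamma(\varepsilon)$. Since $R\le1$, we may assume $m\varepsilon\le c_0$ for a small absolute constant $c_0$.

Let $t=\min\{t_1,t_2\}$, where
$$t_1=\max\{1,(\eta^2/\sqrt\varepsilon)^{1/3}\},\qquad t_2=\frac n{\mathbb EF(K_s)}\ge\max\Big\{\frac18,\frac1{\Delta\sqrt\varepsilon}\Big\}.$$
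The inequality uses $\mathbb EF(K_s)\le\min\{8n,\sqrt{dN\varepsilon}\}$. We have $t^2\varepsilon\le\varepsilon+(\eta^2\varepsilon)^{2/3}$. For $c_0$ small enough, Lemma 7 gives $D(tK)\le n/16$ and $F(tK)\le5n$.

Set $\tau=8n-F(tK)$, and train the dense network with penalty $\tau/t$. Lemmas 5, 7 and 8 give
$$R\lesssim L(tK)\lesssim m\varepsilon+t_1^2\varepsilon+\frac{\eta^2\sqrt\varepsilon}{t_1}+\frac{\eta^2\sqrt\varepsilon}{t_2}\lesssim\Gamma(\varepsilon).\qquad\square$$

### A.4 Proof of Theorem 3

In describing a construction we may call a row of $W$ *protected*, meaning that its weight $s_j$ is fixed at $1$. Part (b) below realizes such rows with an ordinary random mask.

**Lemma 9.**

*(a) We have $R\gtrsim\inf\{L(tK):t>0,\ F(tK)\le8n\}$.*

*(b) Suppose some rows are protected, and that $D(K_s)\le n/16$ and $F(K_s)\le2n$ for every mask. Then there is a first layer with no protected rows and the same $K$ for which $r\lesssim\mathbb EL(K_s)$.*

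*Proof.* (a) Given $\lambda$, choose $\tau$ with $\tau+F(\tau K/\lambda)=8n$, and apply Lemma 5.

(b) Lemma 5 with $\tau=7n$ gives $\mathbb E\mathcal E(K_s/(7n))\lesssim\mathbb EL(K_s)$. Replace each protected row $w$ by $J$ ordinary rows $w/\sqrt J$. This preserves $K$. The weight of $ww^\top$ becomes an average of $J$ copies of $s_j$, which is bounded by $1/\alpha$ and tends to $1$ almost surely. The function $\mathcal E$ is continuous, by dominated convergence. Hence $\mathrm{Risk}_\alpha(7n\alpha)\to\mathbb E\mathcal E(K_s/(7n))$ as $J\to\infty$. Since $\mathbb EL(K_s)>0$, a finite $J$ suffices. $\square$

Let $\ell=\lceil\sqrt N\rceil$, and let $h=\ell/\sum_{j\le\ell}s_j^{-1}$ be the harmonic mean of $\ell$ weights. We set $h=0$ if one of them vanishes.

**Lemma 10.** *Under the hypotheses of Theorem 3, there is a deterministic $h_*\in[0,1]$ such that*
$$1-h_*\gtrsim\eta,\qquad \mathbb E\Big(\frac{h-h_*}{1+h}\Big)^2\lesssim N^{-1/4}.$$

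*Proof.* For $h_*\in[0,1]$, the fraction has absolute value at most $1$.

If $k\le\frac16\log N$, then $\mathbb P(s_j=0)\ge(1-\alpha)^q\ge4^{-k}\ge N^{-1/4}$. So $\mathbb P(h>0)\le\exp(-N^{1/4})$, and we take $h_*=0$.

If $k\ge32\log N$, define $h_*$ by $1/h_*=\mathbb E[1/s'_j]$. For $N_0$ large, (1) gives
$$v\ge\frac1{2k},\qquad \pi\le\frac1{1000k},\qquad \mathbb E[(s_j-1)^2s_j]\le\frac5k .$$
By Cauchy–Schwarz,
$$\mathbb E\frac{(s'_j-1)^2}{s'_j}\ge\frac{\big(\mathbb E[(s_j-1)^2;\,s_j\ge\frac12]\big)^2}{\mathbb E[(s_j-1)^2s_j]}\ge\frac k5(v-\pi)^2 .$$
Use the identity $1/x=2-x+(x-1)^2/x$ and the bound $\bar s\le1+2\pi$. They give
$$\frac1{h_*}\ge1-2\pi+\frac k5(v-\pi)^2\ge1+\frac1{25k}.$$
Hence $1-h_*\gtrsim1/k$.

With probability at least $1-\ell/N$, none of the $\ell$ indices is flagged. On that event,
$$\frac{|h-h_*|}{1+h}\le\Big|\frac1h-\frac1{h_*}\Big|=\Big|\frac1\ell\sum_{j\le\ell}\frac1{s'_j}-\frac1{h_*}\Big| .$$
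The last expression has mean square at most $1/\ell$, because $1/s'_j\in(0,2]$. The required expectation is therefore at most $1/\ell+\ell/N\lesssim N^{-1/2}$. $\square$

*Proof of Theorem 3.* Define
$$\omega=\rho^{-1/2},\qquad \rho_1=\min\{1,(1+1/k)\rho\},\qquad \rho_2=\max\big\{(\eta^2\rho)^{2/3},\ \eta^2\min\{\Delta\rho,\sqrt\rho\}\big\}.$$
Since $\min\{1,\Gamma(\rho)\}\le\rho_1+2\rho_2$, it suffices to attain $\rho_1$ and $\rho_2$ separately.

**Attaining $\rho_1$.** Take one protected row $\sqrt\omega\,\theta$. Add $m_1=\lceil N\rho_1/64\rceil$ ordinary rows of length $\sqrt\omega$, orthogonal to each other and to $\theta$.

The rank is at most $N/64+2\le n/16$, so Lemma 9(b) applies. We have $b(K_s)=(1+\omega)^{-2}\le\rho$. Since $\mathbb P(s_j>0)\le\min\{1,k\}$,
$$\mathbb ED(K_s)\le1+\min\{1,k\}\,m_1\lesssim N\rho .$$
Thus $r\lesssim\rho$. For the dense network, put $x=t\omega/(1+t\omega)$. Then $L(tK)\ge(1-x)^2+x^2\rho_1/64\gtrsim\rho_1$, so $R\gtrsim\rho_1$ by Lemma 9(a).

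**Attaining $\rho_2$.** We may assume $\rho\le1/48$ and $\sqrt\rho\le\eta^2$, since otherwise $\rho_2\lesssim\rho\le\rho_1$. Set
$$T=\frac{\eta^2\sqrt\rho}{\rho_2}=\min\Big\{\Big(\frac{\eta^2}{\sqrt\rho}\Big)^{1/3},\ \max\Big\{1,\frac1{\Delta\sqrt\rho}\Big\}\Big\}\ge1,\qquad \delta^2=\frac{\sqrt\rho}T .$$
Then $\rho_2=\eta^2\delta^2\le1$. Also set
$$d'=\lceil d/2\rceil,\qquad a=\min\{\sqrt{N\rho/d'},\ n/d'\}.$$

Choose orthonormal vectors $\theta,e,g_1,\dots,g_{\ell-1},e_1,\dots,e_{d'}$. This is possible because $d\ge N\ge N_0$. Put $g_0=g_\ell=0$. The first layer has three kinds of rows:

1. One protected row $u_1=\sqrt\omega\,(\theta-h_*\delta e)$.
2. A chain of ordinary rows $u_2/\sqrt\ell+\Lambda(g_j-g_{j-1})$ for $j=1,\dots,\ell$, where $u_2=\sqrt\omega\,(\theta+\delta e)$ and $\Lambda$ is large.
3. Protected weak rows $\sqrt a\,e_i$ for $i=1,\dots,d'$.

*The chain acts as one feature of weight $h$.* The vector $Q(tK_s)\theta$ is the residual at the minimizer of
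$$\Big\|\theta-\sum_j\beta_jw_j\Big\|^2+\sum_j\frac{\beta_j^2}{ts_j},$$
where $\beta_j=0$ if $s_j=0$. Number the chain rows first. The $g$-coordinates contribute $\Lambda^2\sum_{j<\ell}(\beta_j-\beta_{j+1})^2$, and nothing else depends on $\Lambda$.

The minimizers are bounded as $\Lambda\to\infty$. Their objective values never exceed the minimum under the constraint $\beta_1=\dots=\beta_\ell$. Every limit point therefore satisfies this constraint and equals the unique constrained minimizer. It follows that the contribution of the $g$-coordinates tends to zero.

With the common value $\beta_j=\gamma/\sqrt\ell$, the chain outputs $\gamma u_2$ at penalty $\gamma^2/(th)$. The residual thus converges to $Q\big(t(u_1u_1^\top+hu_2u_2^\top)\big)\theta$. With $x=t\omega$, inverting a $2\times2$ matrix shows that this limit is
$$\frac{\big(1+x\delta^2(h+h_*^2)\big)\theta-x\delta(h-h_*)\,e}{1+x(1+h)+x\delta^2(h+h_*^2)+x^2\delta^2h(1+h_*)^2}.\tag{8}$$

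For the pruned network take $t=1$. Then $x\delta^2=1/T\le1$, and the squared norm of (8) is at most
$$4\rho+\delta^2\Big(\frac{h-h_*}{1+h}\Big)^2 .$$
By Lemma 10, its expectation is $\lesssim\rho+\sqrt\rho\,N^{-1/4}\lesssim\rho$.

For the dense network, $h=1$. Take $t=T$, so that $x=\delta^{-2}$. The denominator of (8) is at most $9/\delta^2$. The $e$-coordinate therefore has magnitude at least $\delta(1-h_*)/9\gtrsim\delta\eta$.

There are finitely many masks, so we can fix a finite $\Lambda$ for which
$$\mathbb Eb(K_s)\lesssim\rho\qquad\text{and}\qquad b(TK)\gtrsim\rho_2.\tag{9}$$

*The pruned risk.* For every mask,
$$D(K_s)\le\ell+1+d'a^2\le3N\rho\le n/16,\qquad F(K_s)\le\ell+1+d'a\le2n .$$
Lemma 9(b) and (9) give $r\lesssim\rho$.

*The dense risk.* By Lemma 9(a), we must show that $L(tK)\gtrsim\rho_2$ whenever $F(tK)\le8n$. There are three cases.

- If $t\le32T$, then (2) and (9) give $b(tK)\ge b(TK)/32^2\gtrsim\rho_2$.
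- If $ta\ge1$, the weak rows give $D(tK)\ge d'/4\ge N/8$, so $L(tK)\ge1/8$.
- Suppose $t>32T$ and $ta<1$. Then $tad'/2\le F(tK)\le8n$. This excludes $a=n/d'$, so $ad'=\sqrt{N\rho d'}\ge n\Delta\sqrt{\rho/2}$. Hence $t\le16\sqrt2/(\Delta\sqrt\rho)$, and so $T<1/(\Delta\sqrt\rho)$. The formula for $T$ now forces $T=(\eta^2/\sqrt\rho)^{1/3}$. Therefore
$$\frac{D(tK)}N\ge\frac{d't^2a^2}{4N}=\frac{t^2\rho}4\ge T^2\rho=\rho_2 .$$

Thus $R\gtrsim\rho_2$. $\square$

### A.5 Proof of Proposition 4

(a) Neither the hypotheses of Lemma 5 nor the rescaling in Lemma 6 depend on $\theta$. Lemmas 5–7 may therefore be averaged over $\theta$. The averaged bias is $b(A)=\operatorname{tr}\big[(I+A)^{-2}\big]/d$. It is convex in $A$, being the trace of a convex function. By (2) and Jensen's inequality,
$$b(K/8)\le64\,b(K)\le64\,\mathbb Eb(K_s)\le64\varepsilon .$$
Repeat the proof of Theorem 1 with $t=1/8$, using this bound in place of Lemma 8. It gives $R\lesssim m\varepsilon$, and hence $R\lesssim(1+1/k)r$.

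(b) Work in $\mathbb R^n$, with $\theta=(f^*(x_i))_i/\sqrt n$ and $w_j=(\phi_j(x_i))_i$. The fitted values are $(I-Q(\alpha K_s/\lambda))y$, so the risk given the mask is exactly $L(\alpha K_s/\lambda)$. Fix $\lambda$ and absorb $\alpha/\lambda$ into the features. The pruned risk is then $\varepsilon=\mathbb EL(K_s)$.

Lemmas 7 and 8 use neither Gaussian inputs nor $\sigma\ge1$. With $t_1$ as in A.3, they give
$$R\le L(t_1K)\lesssim m\varepsilon+(\eta^2\varepsilon)^{2/3}.$$
Taking the infimum over $\lambda$ completes the proof. $\square$
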